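\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{\bf The infimum value of a probability function for bell-shaped distributions: sharp rules for two and three standard deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A density is bell-shaped if its $n$-th derivative changes sign exactly $n$ times for every $n$. Let $X$ have finite variance and a distribution that is bell-shaped or a weak limit of bell-shaped ones. Examples are Laplace, Student's $t$, gamma and log-normal variables, and linear combinations of independent variables of these types. We prove that
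$P\big(|X-E(X)|\le y\sqrt{Var(X)}\big)\ge 1-2e^{-2}y^{-2}$ for every $y\ge2$, and that the bound is attained. Thus at least $93.23\%$ of the mass lies within two standard deviations of the mean, and at least $96.99\%$ within three. For symmetric $X$ we find the infimum for all $y>0$: the normal distribution is extremal up to $y_*=1.644\ldots$, and a Laplace distribution with an added atom is extremal from there on. The nonsymmetric case with $y<2$ is not treated.
\end{abstract}

\section{Introduction and main results}

This paper is about the least probability with which a bell-shaped random variable can lie within $y$ standard deviations of its mean. Three classical statements set the scale. In each of them $E(X)=0$ and $Var(X)=1$.

{\bf Chebyshev's inequality:} $P(|X|\ge y)\le y^{-2}$.

{\bf The Vysochanskij--Petunin inequality} \cite{VP80,Puk94}{\bf :} if $X$ is unimodal and $y\ge\sqrt{8/3}$, then $P(|X|\ge y)\le\frac49y^{-2}$.

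{\bf The empirical rule:} if $X$ is normal, then $P(|X|\le y)$ is about $0.683$, $0.954$ and $0.997$ for $y=1,2,3$.

For a family of random variables with finite positive variances, put
$$
T(y):=\inf_X P\left(|X-E(X)|\le y\sqrt{Var(X)}\right),\qquad y>0.
$$
For Rademacher sums, $T(1)=\frac12$ was Tomaszewski's conjecture, proved by Keller and Klein \cite{KK22}. Write $\Phi$ for the standard normal distribution function. The work closest to ours is the following.

\begin{itemize}
\item Sun, Hu and Sun \cite{SHS24a,SHS24b} proved $T(1)\ge2\Phi(1)-1$ for the {\it gamma, Laplace, Gumbel, logistic, Pareto, infinitely divisible Weibull, log-normal, Student's $t$} and {\it inverse Gaussian} families. At the end of \cite{SHS24b} they ask what can be said beyond parametric families.

\item Hu, Hu, Huang and Li \cite{HHHL26} found $T(y)$ for all $y>0$ for the {\it Laplace} and {\it Student's $t$} families. For the latter, $T(y)=2\Phi(y)-1$ if $y\le1$, while for $y>1$ their answer is a finite minimum. They computed $T(2)\approx0.9501$ and $T(3)\approx0.9862$.

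\item Mallows \cite{Mal56} studied Chebyshev inequalities under conditions on the sign changes of {\it finitely many derivatives}. Ion, Klaassen and van den Heuvel \cite{IKH22} treated {\it unimodal} distributions and asymmetric intervals.

\item Grechuk and Zabarankin \cite{GZ26} and Pinelis \cite{Pin26} obtained sharp bounds for {\it log-concave} distributions. That class omits Student's $t$, the log-normal distribution and all others with heavy tails.

\item Kwa\'snicki \cite{Kwa20} and Kwa\'snicki and Simon \cite{KS22} characterized the {\it bell-shaped} distributions by their Fourier transforms.
\end{itemize}

{\it Our aim is to determine $T(y)$ on one nonparametric class, defined by shape alone, which contains all the families of the first two items.}

A smooth density vanishing at $\pm\infty$ is {\it bell-shaped} if its $n$-th derivative changes sign exactly $n$ times for each $n\ge0$. Following \cite{Kwa20}, a distribution is {\it weakly bell-shaped} if its convolution with every nondegenerate normal distribution has a bell-shaped density. Equivalently, it is a weak limit of bell-shaped distributions. Let $\B$ be the class of random variables with a weakly bell-shaped distribution and finite positive variance. Let $\B_s$ consist of those that are symmetric about their mean.

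Every extended generalized gamma convolution is weakly bell-shaped \cite[Corollary 1.5]{KS22}. Therefore (see \cite{Bon92}) $\B$ contains the finite-variance members of the families in the first two items, and all nondegenerate linear combinations of independent such variables.

For $y\ge\sqrt2$, let $L_y$ be the distribution with an atom of mass $1-2y^{-2}$ at $0$ and density $2y^{-3}e^{-2|x|/y}$ elsewhere. It is weakly bell-shaped, has variance one, and gives mass $2e^{-2}y^{-2}$ to $\{|x|\ge y\}$. The function $y^2(1-\Phi(y))$ decreases on $[\sqrt2,\infty)$. Let $y_*$ be the point of this interval where it equals $e^{-2}$. Then $1.644<y_*<1.645$.

\begin{thm}\label{thm1}
Let $X\in\B_s$ have mean $0$ and variance $1$.\\
(i) If $0<y\le y_*$, then $P(|X|\ge y)\le2-2\Phi(y)$.\\
(ii) If $y\ge y_*$, then $P(|X|\ge y)\le2e^{-2}y^{-2}$.\\
Equality holds exactly for the normal distribution if $y<y_*$, exactly for $L_y$ if $y>y_*$, and exactly for these two if $y=y_*$. Hence, for $\B_s$,
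$$
T(y)=\begin{cases}2\Phi(y)-1,&0<y\le y_*,\\ 1-2e^{-2}y^{-2},&y\ge y_*.\end{cases}
$$
\end{thm}

\begin{rem}
By (i), every normal interval $E(X)\pm y\sqrt{Var(X)}$ of nominal level at most $89.98\%$ is conservative on $\B_s$. This covers all weighted sums of independent Laplace, logistic and finite-variance Student variables. For the Student family itself it extends the formula $T(y)=2\Phi(y)-1$ of \cite{HHHL26} from $y\le1$ to $y\le y_*$.
\end{rem}

The main theorem needs no symmetry.

\begin{thm}\label{thm2}
Let $X\in\B$ have mean $0$ and variance $1$, and let $y\ge2$. Then
$$
P(|X|\ge y)\le\frac{2}{e^2y^2},
$$
with equality if and only if $X$ has distribution $L_y$. Hence, for $\B$, $T(y)=1-2e^{-2}y^{-2}$ for all $y\ge2$.
\end{thm}

\begin{rem}
(i) For $\B$ we get $T(2)\approx0.9323$ and $T(3)\approx0.9699$. Unimodality alone gives $0.8889$ and $0.9506$. The infima are unchanged if only smooth densities are allowed, as one sees by convolving $L_y$ with a narrow normal density.

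(ii) We do not determine $T(y)$ for $\B$ when $y<2$. The normal distribution violates the inequality of Theorem \ref{thm2} for $\sqrt2\le y<y_*$. We expect the inequality to hold for $y_*\le y<2$, but have proved this only for symmetric $X$.

(iii) The anti-concentration function considered in \cite{HHHL26} is identically zero on $\B$, since it is so for the gamma family \cite{HST24}.
\end{rem}

For mixtures of centered Laplace distributions, the constant $2e^{-2}$ is immediate from $x^2e^{-x}\le4e^{-2}$. The difficulty is to pass to the whole class, which is not convex, and to control skewness. We use the representation from \cite{Kwa20,KS22} and a count of sign changes to show that an extremal distribution has at most two components. Locating extremal weights through the shape of an auxiliary density is an idea found in Sz\'ekely and Bakirov \cite{SB03}. We then derive algebraic relations at the two ends of the interval, and use them to eliminate the remaining candidates.

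Sections 2 and 3 prove Theorems \ref{thm1} and \ref{thm2}. Both rest on four lemmas, which are stated in Section 2 and proved in Section 4.

\section{Proof of Theorem \ref{thm1}}

Throughout, $Z$ is standard normal, $W,W_1,W_2,\dots$ are standard exponential, and $G_n$ has density $\gamma_n(x)=x^{n-1}e^{-x}/(n-1)!$ on $x>0$. Variables appearing in one sum are independent. We write $D=d/dx$, and $\ex_\theta$ for the density of $\theta W$, so that $(1+\theta D)(f*\ex_\theta)=f$. The {\it transform} of $X$ is $E(e^{zX})$, $z\in i\mathbb R$.

\subsection{Four lemmas}

In this subsection either the class is $\B_s$ and $y>0$, or the class is $\B$ and $y\ge2$. A {\it maximizer} is a member of the class that maximizes $J(X):=P(|X|\ge y)$ subject to $E(X)=0$ and $Var(X)=1$.

\begin{lemma}\label{lem1}
A maximizer exists. Every maximizer satisfies
\begin{equation}\label{form}
E\big(e^{z(X+\mu)}\big)=e^{s^2z^2/2}\prod_{i=1}^r\frac{1-\eta_iz}{(1-\theta_iz)^{n_i}},
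\end{equation}
where $0\le r\le2$, $s\ge0$, and $s=0$ if $r=2$. The $n_i$ are positive integers, $0<\eta_i/\theta_i<1$, and the closed intervals with endpoints $\eta_i,\theta_i$ are disjoint.
\end{lemma}

The conditions on the mean and the variance read
\begin{equation}\label{mom}
\mu=\sum_i(n_i\theta_i-\eta_i),\qquad s^2+\sum_i(n_i\theta_i^2-\eta_i^2)=1.
\end{equation}
Suppose $r\ge1$. Since $(n_i\theta_i-\eta_i)^2<n_i(n_i\theta_i^2-\eta_i^2)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mu}
\mu^2<\sum_in_i.
\end{equation}

Let $p$ be the density of $X+\mu$. Let $g$ be the density whose transform is (\ref{form}) with the factors $1-\eta_iz$ deleted. Let $q$ be obtained from $g$ by replacing each $n_i$ with $n_i+1$. Put
$$
u=\mu-y,\qquad v=\mu+y,\qquad [f]=f(v)-f(u),\qquad \Lambda=y\big(p(u)+p(v)\big)>0.
$$
These densities are smooth away from $0$. If $u$ or $v$ is $0$, then the class is $\B$ and $\sum n_i\ge5$ by (\ref{mu}), so $g\in C^3$. Thus all the derivatives used below exist at $u$ and $v$.

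We say that $X$ has {\it one component} if $r=1$ and $s=0$. It has {\it two components} if $r=2$, or if $r=1$ and $s>0$. In the last case we call the parameters $n_2,\theta_2,\eta_2$ and set $\theta_1=\eta_1=0$; there is no $n_1$.

\begin{lemma}\label{lem2}
If a maximizer has one component, then $[q']=-\Lambda$, $[q'']=0$ and $[q''']\ge0$. If it has two components, then
$$
[q']=-\Lambda,\qquad [q'']=[q''']=[q^{(4)}]=0,\qquad \delta:=[q^{(5)}]\ge0.
$$
\end{lemma}

For a maximizer with two components, put $g_1=(1+\theta_2D)q$ and $g_2=(1+\theta_1D)q$. Then $g_i(x)=E\,g(x-\theta_iW)$. By Lemma \ref{lem2}, each of $g''$, $g_i''$ and $g_i'''$ has the same value at $u$ as at $v$. Write $K=g''(u)=g''(v)$. Let $A_i=n_i\theta_i^2$, except that $A_1=s^2$ if $s>0$, and put
$$
A=A_1+A_2=1+\eta_1^2+\eta_2^2,\qquad c=-\eta_1-\eta_2,\qquad \Delta=y^2-c^2.
$$

\begin{lemma}\label{lem3}
For a maximizer with two components, $K=\Lambda/y>0$. Define
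\begin{gather*}
\rho_i=\frac{A_ig_i'''(v)}K,\qquad R=\rho_1+\rho_2,\qquad Q=\sum_i\frac{\theta_iA_ig_i''(v)}K,\\
\Omega=\theta_2\rho_1+\theta_1\rho_2-3\theta_1\theta_2.
\end{gather*}
Then
\begin{gather}
y^2=3+6(\theta_1\theta_2-\eta_1\eta_2)-2(\theta_1+\theta_2+c)R+2\Omega,\label{I}\\
(\Delta-A)R=2Q-2c\Delta.\label{II}
\end{gather}
If $s>0$, then $\Omega\le0$. If $r=2$, put $\beta_i=\rho_i/\theta_i$ and $\Gamma=3-\beta_1-\beta_2$. Then $\Omega=-\theta_1\theta_2\Gamma$ and
\begin{gather}
\beta_i=n_i\big(1-g_i''(v)/K\big),\label{beta}\\
ug'''(u)=vg'''(v)=-K\Gamma,\qquad 2Ky\Gamma=\theta_1\theta_2\,\delta\,uv,\label{Gam}\\
y^2=3-2\Gamma\eta_1\eta_2-2\sum_i\beta_i(\theta_i-\eta_1)(\theta_i-\eta_2).\label{III}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem4}
Suppose that a maximizer has two components and that every $n_i\ge2$. Then $g''\ge0$ outside $(u,v)$. If $g'''(v)=-\lambda K$ with $\lambda>0$, then $g''(v+x)\le Ke^{-\lambda x}$ for $x\ge0$. If $g'''(u)=\lambda K$ with $\lambda>0$, then $g''(u-x)\le Ke^{-\lambda x}$ for $x\ge0$.
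\end{lemma}

\subsection{The case $0<y\le y_*$}

{\bf Step 1.} We describe the candidates. By Lemma \ref{lem1}, a symmetric maximizer is normal or has transform
\begin{equation}\label{sym}
\frac{1-h\theta^2z^2}{(1-\theta^2z^2)^n},\qquad \theta>0,\quad 2\theta^2(n-h)=1,
\end{equation}
with $0<h<1$. Let $f_n$ be the density with transform $(1-z^2)^{-n}$. It is even and log-concave, and comparison of transforms gives
\begin{equation}\label{fn}
f_{n+1}-f_{n+1}''=f_n,\qquad 2nf_{n+1}'(x)=-xf_n(x).
\end{equation}

By Lemma \ref{lem2}, $x=y/\theta$ satisfies $f_{n+1}'''(x)=0$. This equation has exactly one positive root $x_n$. Indeed $x_1=2$. For $n\ge2$ the equation becomes $-xf_{n-1}'(x)/f_{n-1}(x)=3$, whose left side increases strictly from $0$ to $\infty$.

Put $w=y^{-2}$. Then $h=n-wx_n^2/2$, and the density of $X/\theta$ away from $0$ is $f_n-hf_n''$. Hence $J(X)=\ell_n(w):=\lambda_nw-\nu_n$, where
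$$
\lambda_n=-x_n^2f_n'(x_n),\qquad \nu_n=-2nf_n'(x_n)-2\int_{x_n}^\infty f_n(x)\,dx.
$$
Moreover $w$ is an interior point of $I_n:=[2(n-1)/x_n^2,\,2n/x_n^2]$. Conversely, for every positive $w\in I_n$ the value $\ell_n(w)$ is attained by a member of $\B_s$ of the form (\ref{sym}) with $0\le h\le1$. At the endpoints of $I_n$ we have $h\in\{0,1\}$, and by Lemma \ref{lem1} this member is not a maximizer. For $n=1$ the distribution is $L_y$, and $\ell_1(w)=2e^{-2}w$.

{\bf Step 2.} We bound $n$. For a maximizer of the form (\ref{sym}), we have $\Gamma\ge0$ by (\ref{Gam}), and (\ref{I}) becomes $x_n^2=6(n-1)+2\Gamma$. Thus $3(n-1)w<n$. Put $w_*=y_*^{-2}$, so that $0.3695<w_*<0.37$. If $w\ge w_*$, it follows that $n\le10$.

{\bf Step 3.} We evaluate the nine remaining lines. By (\ref{fn}), for $x>0$,
$$
f_1=\frac{e^{-x}}2,\qquad f_2=\frac{(1+x)e^{-x}}4,\qquad f_{k+1}=\frac{2k-1}{2k}f_k+\frac{x^2}{4k(k-1)}f_{k-1}\quad(k\ge2).
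$$
For $n\ge2$, the root $x_n$ solves $(n-1)f_n=nf_{n-1}$, and at $x=x_n$,
$$
\lambda_n=\frac{x^3f_{n-1}}{2(n-1)},\qquad \nu_n=\frac{nxf_{n-1}}{n-1}-e^{-x}-x\sum_{k=1}^{n-1}\frac{f_k}k.
$$
These formulas give the following values. The errors are below $10^{-3}$ for $x_n$ and below $10^{-4}$ for $\lambda_n$ and $\nu_n$.
\begin{center}\small
\begin{tabular}{c|ccccccccc}
$n$&2&3&4&5&6&7&8&9&10\\ \hline
$x_n$&3&3.791&4.466&5.064&5.605&6.102&6.565&6.999&7.409\\
$\lambda_n$&.3361&.3683&.3876&.4004&.4096&.4164&.4217&.4260&.4294\\
$\nu_n$&.0249&.0371&.0444&.0491&.0524&.0549&.0568&.0583&.0595
\end{tabular}
\end{center}
Let $\Psi(w)=2-2\Phi(w^{-1/2})$. For $2\le n\le10$ we obtain
\begin{equation}\label{table}
\ell_n(w_*)<0.37\lambda_n-\nu_n<0.0997<0.1<\ell_1(w_*)=\Psi(w_*).
\end{equation}

{\bf Step 4.} The function $\Psi$ is strictly concave for $w>1/3$. Consider the maximum of $\ell_n(w)-\Psi(w)$ over $n\le10$ and $w\in I_n\cap[w_*,\infty)$, and suppose it is positive. By Steps 1 and 2, a distribution attaining it is a maximizer for its value of $w$. So this $w$ is interior to $I_n$. Strict convexity of $\ell_n-\Psi$ then forces $w=w_*$, contrary to (\ref{table}).

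Hence $\ell_n\le\Psi$ on $I_n\cap[w_*,\infty)$ for $n\le10$. By strict convexity, equality cannot hold at an interior point $w>w_*$ of $I_n$. Together with (\ref{table}), this proves (i) and its cases of equality.\done

\subsection{The case $y>y_*$}

Now $L_y$ gives a larger value of $J$ than the normal distribution. It remains to exclude (\ref{sym}) with $n\ge2$.

Such an $X$ is a multiple of the difference of two independent variables with density $(1-\sqrt h)\gamma_n+\sqrt h\,\gamma_{n-1}$, and this density is log-concave. So $t\mapsto P(|X|\ge t)$ is log-concave on $[0,\infty)$ and equals $1$ at $0$. By (i), $m:=P(|X|\ge y_*)\le2e^{-2}y_*^{-2}<e^{-2}$. Consequently $t^2m^{t/y_*}$ is strictly decreasing for $t\ge y_*$, and
$$
y^2J(X)\le y^2m^{y/y_*}<y_*^2m\le2e^{-2}.
$$
Thus $L_y$ is the only maximizer.\done

\section{Proof of Theorem \ref{thm2}}

Let $y\ge2$ and let $X$ be a maximizer in $\B$. Comparison with $L_y$ gives
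\begin{equation}\label{low}
J(X)\ge2e^{-2}y^{-2}.
\end{equation}
In particular $X$ is not normal, so it has one or two components. We show that its distribution is $L_y$. We may replace $X$ by $-X$ whenever convenient.

\subsection{The case of one component, or of some $n_i=1$}

If $X$ has one component, put $\kappa=q$ and $\varepsilon=0$. Otherwise fix $i$ with $n_i=1$, and put $\kappa=(1+\theta_iD)^2q$ and $\varepsilon=\theta_i-\eta_i$. This removes the $i$-th component from $q$. As a summand of $X+\mu$, the removed component has mean $\varepsilon$ and variance $\theta_i^2-\eta_i^2\ge\varepsilon^2$. In both situations Lemma \ref{lem2} gives
\begin{equation}\label{kap}
[\kappa']=-\Lambda<0,\qquad[\kappa'']=0,\qquad[\kappa''']\ge0.
\end{equation}

{\bf Step 1.} Suppose $s>0$. Then $\kappa$ is the density of $sZ$, and we may assume $\mu=\varepsilon>0$, so that $|u|<v$. The even function $\kappa''$ is strictly decreasing on $[\sqrt3s,\infty)$, and therefore $|u|<\sqrt3s$. This gives $y=\varepsilon-u<\varepsilon+\sqrt3s\le2\sqrt{\varepsilon^2+s^2}\le2$, a contradiction.

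Hence $s=0$. Call the parameters of the remaining component $n,\theta,\eta$, and assume $\theta>0$. In Steps 2--4 we take $\theta$ as the unit of length. Then $\kappa=\gamma_{n+1}$ and $0<\eta<1$. Denote the variance by $V$ and the half-length of $[u,v]$ by $Y$, and put $d=\eta-\varepsilon$. We have $u=n-d-Y$, $v=n-d+Y$ and
\begin{equation}\label{V}
Y^2=y^2V\ge4V,\qquad V\ge n-\eta^2+\varepsilon^2\ge n-1+\min\{(1-d)^2,1+d^2\}.
\end{equation}

{\bf Step 2.} Suppose $u>0$. Then $n\ge4$ by (\ref{mu}). We have $\kappa''(x)=\kappa(x)((x-n)^2-n)/x^2$ and $Y^2>n$. So (\ref{kap}) implies $\kappa''(u)=\kappa''(v)>0$ and $[\kappa'''/\kappa'']\ge0$. Here
$$
\frac{\kappa'''(x)}{\kappa''(x)}=-1+\frac{n-2}x+\frac{2(x-n)}{(x-n)^2-n}.
$$
With $S_0=Y^2-d^2-n$, the last inequality says
$$
\frac{2S_0}{S_0^2-4nd^2}\ge\frac{n-2}{n(n-1-2d)-S_0}.
$$
The denominators equal $((u-n)^2-n)((v-n)^2-n)$ and $uv$, so they are positive. Clearing them and putting $S=S_0+2d$, we get
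$$
S^2\le2(n-1)\big(S+2d(d-1)\big),\quad\text{hence}\quad S\le2(n-1)+2\max\{d(d-1),0\}.
$$
Since $Y^2=S+(d-1)^2+n-1$, it follows that
\begin{align*}
Y^2&\le3(n-1)+\max\{(d-1)^2,(d-1)(3d-1)\}\\
&\le3(n-1)+1+4\min\{(1-d)^2,1+d^2\}<4V.
\end{align*}
This contradicts (\ref{V}).

{\bf Step 3.} Thus $u\le0$, and (\ref{kap}) gives $\kappa''(v)=0$ and $\kappa'(v)<0$. Therefore $v=n+\sqrt n$ and $Y=\sqrt n+\eta-\varepsilon$. By the Cauchy--Schwarz inequality,
$$
4V\le Y^2\le\Big(1+\frac{\sqrt n+\eta}{\sqrt n-\eta}\Big)(n-\eta^2+\varepsilon^2).
$$
So $\sqrt n\le2\eta<2$. Hence $n\le3$, and $u<0$ by (\ref{mu}). If there are two components, the removed one has $\theta_i<0$, because $g''(u)>0$.

Next we compute $J(X)$. We claim that
$$
\int_u^vp\,dx=\int_u^v\Big(1+dD+\frac{d^2+V-n}2D^2\Big)\gamma_n\,dx.
$$
With one component the integrands are equal. With two components, the operator in parentheses is the second-order Taylor polynomial of $(1+\eta D)(1+\eta_iD)/(1+\theta_iD)$, and $\gamma_n=(1+D)(1+\theta_iD)^2q$. The integrands therefore differ by a linear combination of $q'''$, $q^{(4)}$ and $q^{(5)}$, which integrates to zero by Lemma \ref{lem2}. Derivatives at the interior point $0$ are understood as distributions.

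Put $U_n=P(G_n\ge n+\sqrt n)$, $B_n=\sqrt n\,\gamma_n(n+\sqrt n)$, $t=Y/\sqrt n$ and $V_0=V/n$. Since $\gamma_n'(v)=\kappa'(v)=-B_n/n$, the claim yields
\begin{equation}\label{val}
J(X)=U_n-B_n+\frac{B_n}2\big(V_0+(2-t)^2\big).
\end{equation}

{\bf Step 4.} Suppose $n\in\{2,3\}$. To five decimals,
$$
U_2=0.14524,\qquad B_2=0.15887,\qquad U_3=0.14911,\qquad B_3=0.17081.
$$
We first show that $t\le2$. With one component this is clear, as $Y=\sqrt n+\eta$. With two components, put $a=-\theta_i>0$ and $m=3-n/2$. For $x<0$ we have $g(x)=a^{n-1}(a+1)^{-n}e^{x/a}$. Using $K=\Lambda/y$, then $a+1\ge2\sqrt a$, and then maximizing over $a$, we get
$$
\frac{B_n}n=Yg''(u)\le2^{-n}Ya^{-m}e^{-|u|/a}\le2^{-n}Y\Big(\frac m{e(2Y-n-\sqrt n)}\Big)^m.
$$
The right side decreases in $Y$. At $Y=2\sqrt n$ it is less than $0.077$ for $n=2$ and less than $0.055$ for $n=3$. But $B_2/2>0.079$ and $B_3/3>0.056$. So $t\le2$.

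By (\ref{V}) we now have $\frac12\le V_0\le t^2/4$ and $\sqrt2\le t\le2$. We show that the right side of (\ref{val}) is less than $2e^{-2}V_0/t^2=2e^{-2}y^{-2}$, which contradicts (\ref{low}). For fixed $t$ both expressions are affine in $V_0$, so the two endpoints suffice.

At $V_0=t^2/4$ we use $t^2/4+(2-t)^2\le1$, and obtain the bound $U_n-B_n/2<0.066<e^{-2}/2$. At $V_0=\frac12$ we use $t^2(2-t)\le32/27$. The right side of (\ref{val}), multiplied by $t^2$, is then at most
$$
0.027t^2+0.086t^2(2-t)^2\le0.027t^2+0.102(2-t)<0.12<e^{-2}.
$$

{\bf Step 5.} So $n=1$. With one component we would have $V=1-\eta^2$, $Y=1+\eta<2$ and $J(X)=e^{-2}V/Y<2e^{-2}V/Y^2$, contrary to (\ref{low}).

Hence there are two components of opposite signs, and $n_1=n_2=1$. Return to the original unit and let $\theta_1<0<\theta_2$. Either component can be removed in (\ref{kap}). This gives $v=2\theta_2$, $u=2\theta_1$ and $\Lambda=e^{-2}\theta_2^{-2}=e^{-2}\theta_1^{-2}$. Thus $\theta_2=-\theta_1=y/2$ and $\mu=0$. By (\ref{form}) and (\ref{mom}), $X$ has distribution $L_y$.

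\medskip
In the remaining cases $X$ has two components and every $n_i\ge2$. Each case will lead to a contradiction. By (\ref{mom}),
\begin{equation}\label{small}
\eta_1^2+\eta_2^2<\theta_1^2+\theta_2^2\le\sum_i(n_i-1)\theta_i^2<1.
\end{equation}
We write $e_i=|\theta_i-\eta_i|$.

\subsection{The case $\theta_1\theta_2\ge0$}

We may assume $0\le\eta_1\le\theta_1<\eta_2<\theta_2$. If $r=2$, then $u>0$ because $g''(u)>0$, and so $\Gamma\ge0$ by (\ref{Gam}). Thus $\Omega\le0$, whether $r=2$ or $s>0$.

By Lemma \ref{lem4}, $g_i''(u)=E\,g''(u-\theta_iW)\ge0$, so $Q\ge0$. By (\ref{small}),
$$
\Delta-A=y^2-1-\eta_1^2-\eta_2^2-c^2>y^2-4\ge0.
$$
Hence (\ref{II}) gives $R\ge-2c=2(\eta_1+\eta_2)$. Insert this into (\ref{I}) and use $\eta_2\ge e_1+\eta_1$:
\begin{align*}
y^2&\le3+6(e_1e_2+e_1\eta_2+e_2\eta_1)-4(e_1+e_2)(\eta_1+\eta_2)\\
&\le3+2e_1(e_2+\eta_2)\le3+2\theta_1\theta_2<4.
\end{align*}
This is a contradiction.

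\subsection{The case $\theta_1\theta_2<0$ and $\Gamma\le0$}

Here and in the next subsection, write $\theta_1=-a<0<b=\theta_2$. The products $(\theta_i-\eta_1)(\theta_i-\eta_2)$ in (\ref{III}) are positive. So $y^2>3$ forces some $\beta_i$ to be negative, and we may assume $\beta_1<0$. Then $\beta_2>3$ and $R=b\beta_2-a\beta_1>3b$. Since $\Omega=ab\Gamma\le0$ and $ab-|\eta_1\eta_2|\ge e_1b$, equation (\ref{I}) gives
\begin{equation}\label{caseA}
y^2\le3+2e_1(R-3b).
\end{equation}

Lemma \ref{lem4} gives $g_2''(u)\ge0$. By (\ref{beta}), $n_2\ge\beta_2>3$, and so $b^2<\frac13$ by (\ref{small}). Again by (\ref{beta}) and (\ref{small}),
$$
Q=\sum_i\theta_i^3(n_i-\beta_i)\le b^3(n_2-3)\le b(1-2b^2).
$$
Also $c^2\le\eta_1^2+\eta_2^2<1$, so $\Delta-A>1$. If $c\ge0$, then (\ref{II}) would give $R<2b$. Hence $-b<c<0$, which implies $\eta_1^2+c^2\le\eta_2^2<b^2$. Therefore $A\le1+2b^2$ and $\Delta-A\ge3-2b^2>2$. Now (\ref{II}) gives
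$$
R\le2b\,\frac{\Delta+1-2b^2}{\Delta-A}\le2b\Big(1+\frac2{\Delta-A}\Big)<4b.
$$
By (\ref{caseA}) and (\ref{small}), $y^2<3+2ab<4$, a contradiction.

\subsection{The case $\theta_1\theta_2<0$ and $\Gamma>0$}

By (\ref{Gam}) we have $u<0<v$, $g'''(v)=-K\Gamma/v$ and $g'''(u)=K\Gamma/|u|$. Apply Lemma \ref{lem4} to $g_1''(v)=E\,g''(v+aW)$ and $g_2''(u)=E\,g''(u-bW)$. By (\ref{beta}),
\begin{equation}\label{blow}
\beta_1\ge\frac{n_1a\Gamma}{v+a\Gamma},\qquad\beta_2\ge\frac{n_2b\Gamma}{|u|+b\Gamma}.
\end{equation}
In particular $\Gamma<3$, and (\ref{III}) gives $4\le y^2\le3+2\Gamma ab$. Put $k_i=n_i-1$, and assume $k_1\le k_2$. With (\ref{small}) we obtain
\begin{equation}\label{cons}
k_1a^2+k_2b^2<1\le2\Gamma ab,\qquad\Gamma\ge\sqrt{k_1k_2},\qquad y^2\le8\Gamma ab.
\end{equation}
We shall twice use the inequality $\alpha_1/x_1+\alpha_2/x_2\ge4\sqrt{\alpha_1\alpha_2}/(x_1+x_2)$ for positive numbers.

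{\bf Step 1.} Suppose $k_1k_2\ge3$. Then $n_1n_2\ge8$. By (\ref{cons}) and the Cauchy--Schwarz inequality, $(a+b)^2\le(k_1^{-1}+k_2^{-1})\,2\Gamma ab\le\frac83\Gamma ab$. As $|u|+v=2y$ and $\sqrt3\le\Gamma<3$, (\ref{blow}) gives
$$
3-\Gamma\ge\frac{4\Gamma\sqrt{8ab}}{2y+(a+b)\Gamma}\ge\frac{4\sqrt\Gamma}{2+\Gamma/\sqrt3}\ge\frac{4\cdot3^{1/4}}{2+\sqrt3}>1.4.
$$
This contradicts $\Gamma\ge\sqrt3$.

So $n_1=2$ and $n_2\in\{2,3\}$. Put $t_1=|u|/a$ and $t_2=v/b$. The function $(1-aD)^3q$ is the density of $bG_{n_2+1}$, which vanishes near $u$. Lemma \ref{lem2} therefore gives
\begin{equation}\label{t2}
\gamma_{n_2+1}'(t_2)=-b^2\Lambda<0,\qquad\gamma_{n_2+1}''(t_2)=-a^3b^3\delta\le0.
\end{equation}
In particular $n_2<t_2\le n_2+\sqrt{n_2}$.

{\bf Step 2.} Suppose $n_2=3$, so that $\Gamma\ge\sqrt2$. Put $\sigma=a/(a+b)$, $\tau=1-\sigma$ and $\zeta_i=1-\Gamma/t_i$. From $3<t_2\le3+\sqrt3$ we get $\zeta_2^2<\frac12$.

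For $x>0$, $g(-ax)$ is an affine function times $e^{-x}$, and $g(bx)$ is a positive multiple of $((x+2\sigma)^2+2\sigma^2)e^{-x}$. The second derivative of the last expression is $((x+2\sigma-2)^2-2+2\sigma^2)e^{-x}$, whose quadratic factor has real roots. Using the values of $g''$ and $g'''$ at $u$ and $v$, we conclude that for $x\ge0$,
$$
g''(u-ax)=K(1+\zeta_1x)e^{-x},\qquad g''(v+bx)\le K\Big(1+\zeta_2x+\frac{\zeta_2^2x^2}4\Big)e^{-x}.
$$
Take expectations at $x=bW/a$ and $x=aW/b$ respectively. By (\ref{beta}),
$$
\beta_2=3\Big(\tau^2+\frac{\sigma\tau\Gamma}{t_1}\Big),\qquad\beta_1\ge2\Big(\sigma^2+\frac{\sigma\tau\Gamma}{t_2}\Big)-\sigma^2\tau\zeta_2^2.
$$
By (\ref{cons}), $\Gamma(3/t_1+2/t_2)\ge2\Gamma\sqrt{6ab}/y\ge\sqrt{3\Gamma}>2$. Also $\sigma^2\tau\le4/27$. Hence
$$
3-\Gamma\ge3\tau^2+2\sigma^2+2\sigma\tau-\frac2{27}\ge\frac53-\frac2{27}>3-\sqrt2,
$$
a contradiction.

{\bf Step 3.} Suppose $n_1=n_2=2$. By reflection, (\ref{t2}) also holds with $t_1$ in place of $t_2$ and with $a,b$ interchanged. So $t_1,t_2\in(2,2+\sqrt2]$ and $\gamma_3''(t_1)=\gamma_3''(t_2)$. The function $\gamma_3''$ is strictly increasing on this interval, and thus $t_1=t_2$.

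The first equation in (\ref{t2}) now gives $a=b$. Hence $\mu=0$ and $\eta_1=-\eta_2$. So $X$ is symmetric, and its distribution is not $L_y$. Theorem \ref{thm1} then contradicts (\ref{low}).

All cases are covered, and Theorem \ref{thm2} follows.\done

\section{Proofs of Lemmas \ref{lem1}--\ref{lem4}}

We use two known results.

{\bf (A) Representation} (\cite[Theorems 1.1 and 1.3, Propositions 1.7 and 1.8, Corollary 1.9]{KS22}, with $N(\theta)=|\varphi(1/\theta)|$ in the notation used there). Let $I(\alpha)$ be the open interval between $0$ and $\alpha$. The centered weakly bell-shaped distributions with finite variance are exactly those given by
\begin{equation}\label{rep}
\ln E(e^{zX})=\frac{s^2z^2}2+\int_{\mathbb R}\frac{z^2|\theta|}{1-z\theta}N(\theta)\,d\theta,\qquad N=N_0+\sum_j1_{I(\alpha_j)}.
\end{equation}
Here $N_0$ is any measurable function with $0\le N_0\le1$, the $\alpha_j$ form any finite or countable family of nonzero numbers, and $Var(X)=s^2+2\int|\theta|N\,d\theta<\infty$. The function $N$ is determined almost everywhere by the distribution, but its decomposition need not be unique. For each decomposition,
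\begin{equation}\label{sum}
X\overset{d}{=}sZ+\sum_j\alpha_j(W_j-1)+\Theta W-E(\Theta),
\end{equation}
where the distribution of the real random variable $\Theta$ is determined by $N_0$.

{\bf (B) Variation diminishing} (\cite[Chapter 5, Theorem 3.1]{Kar68}). Integration against a totally positive kernel does not increase the number of sign changes, and it preserves the order of the signs if that number is preserved. Consequently, if the image takes a given alternating sequence of signs at increasing points, so does the original function or signed measure. This applies to the kernel $e^{xw}$. It also applies to convolution with a P\'olya frequency density, that is, the density of a translate of $sZ+\sum\alpha_j(W_j-1)$ \cite[Proposition 1.8]{KS22}.

\subsection{Proof of Lemma \ref{lem1}}

{\bf Step 1. Existence.} Weak limits of weakly bell-shaped distributions are weakly bell-shaped. Indeed, after convolution with a normal density all derivatives converge pointwise. So the $n$-th derivative of the limit has at most $n$ sign changes, and by Rolle's theorem it has at least $n$.

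The centered weakly bell-shaped distributions with variance at most one thus form a weakly compact set, and so do the symmetric ones among them. The function $J$ is upper semicontinuous, so it attains its positive maximum there. Rescaling to variance one does not decrease $J$. Hence a maximizer exists.

{\bf Step 2. Regularity.} Let $X$ be any maximizer. In the class $\B_s$ the function $N$ is even; we then use even decompositions and make every modification below on both half-lines at once.

If $s>0$ or there are at least two $\alpha_j$, then $X$ has a continuous density. Otherwise (\ref{sum}) reads $X=x_0+\alpha W_1+\Theta W$, possibly with $\alpha=0$, and there is a continuous density away from $x_0$. Here $x_0^2\le2\alpha^2+2(E\Theta)^2\le2Var(X)=2$, and $x_0=0$ in the symmetric class. So $X$ always has a continuous density $p_X$ near $\pm y$.

Put $\Lambda=y(p_X(y)+p_X(-y))$, which is the derivative of $J(tX)$ at $t=1$. Define
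$$
\psi(x)=P(|X+x|\ge y),\qquad M(\theta)=\frac{E\,\psi(\theta W)-\psi(0)-\theta\psi'(0)}{\theta^2}\quad(\theta\ne0).
$$
The function $M$ is analytic on each open half-line and tends to $0$ at $\pm\infty$. If it were constant on a half-line, letting $|\theta|\to\infty$ would give $\psi(0)=1$. This is excluded by Chebyshev's inequality in $\B$ and by unimodality in $\B_s$.

{\bf Step 3. Sign changes.} We claim that $M'$ does not take the signs $+,-,+,-,+,-$ at six increasing points.

First let $f$ be a continuous density which is a finite mixture of densities $\ex_\theta$. Then $f''$ is a negative point mass at $0$ plus a positive function that increases on $(-\infty,0)$ and decreases on $(0,\infty)$. Consider $f''(y-x)-f''(-y-x)$. It is negative for $x<-y$, has a positive mass at $-y$, increases on $(-y,y)$, has a negative mass at $y$, and is positive for $x>y$. Its signs form a subsequence of $-,+,-,+,-,+$, so the forbidden sequence does not occur.

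The distribution of $\Theta W$ is a weak limit of such densities $f$. To see this, discretize $\Theta$, and remove the jump at $0$ by adding a steep exponential density of small weight. For $\epsilon>0$ put $\psi_\epsilon(x)=E\,\psi(x+\epsilon Z)$. By (\ref{sum}), (B) and passage to the limit, the forbidden sequence does not occur for $\psi_\epsilon'''$.

Define $M_\epsilon$ from $\psi_\epsilon$ as $M$ was defined from $\psi$. Integration by parts gives $M_\epsilon(\theta)=E\,\psi_\epsilon''(\theta W)$, so
$$
\theta^2M_\epsilon'(\theta)=\int_{x/\theta>0}\psi_\epsilon'''(x)\,|x|\,e^{-x/\theta}\,dx.
$$
Applying (B) on each half-line proves the claim for $M_\epsilon'$. Since $\psi$ is bounded and is $C^1$ near $0$, we have $M_\epsilon'\to M'$ pointwise as $\epsilon\to0$. The claim follows. In particular $M$ consists of finitely many strictly monotone pieces, and $M-\Lambda$ has finitely many zeros.

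{\bf Step 4. First variation.} Let $h$ be measurable with compact support in $\mathbb R\setminus\{0\}$, and suppose $0\le N_0+h\le1$. For $0\le t\le1$, let $X_t$ be given by (\ref{rep}) with $N+th$. Its variance is $1+2t\int|\theta|h\,d\theta$. Observe that
$$
\frac{z^2|\theta|}{1-z\theta}=\frac1{|\theta|}\Big(\frac1{1-z\theta}-1-z\theta\Big).
$$
Write $\mathcal L$ for ``distribution of''. Up to $O(t^2)$ in total variation, the distribution of $X_t+t\int h\,\mathrm{sgn}\,\theta\,d\theta$ is therefore
$$
\mathcal L(X)+t\int\frac{h(\theta)}{|\theta|}\big(\mathcal L(X+\theta W)-\mathcal L(X)\big)\,d\theta.
$$
By Step 2 and maximality,
$$
0\ge\frac d{dt}J\Big(\frac{X_t}{\sqrt{Var(X_t)}}\Big)\Big|_{t=0+}=\int h(\theta)\,|\theta|\,\big(M(\theta)-\Lambda\big)\,d\theta.
$$
Hence, for {\it every} decomposition in (\ref{rep}), almost everywhere
\begin{equation}\label{bang}
N_0=1\ \text{ on }\{M>\Lambda\},\qquad N_0=0\ \text{ on }\{M<\Lambda\}.
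\end{equation}
If $s>0$, then $M$ extends smoothly to $0$ with $M(0)=\psi''(0)$. Varying $s^2$ in both directions gives $M(0)=\Lambda$.

{\bf Step 5. The form of $N$.} Call a maximal open interval in $\mathbb R\setminus\{0\}$ on which $M>\Lambda$, apart from finitely many points, a {\it hump}. Humps are bounded, by (\ref{bang}) and the finiteness of the variance. We now use the freedom in the decomposition. We argue on the positive half-line; the negative one is treated in the same way.

If $M>\Lambda$ on some $(0,\epsilon)$, we could move $1_{(0,\epsilon)}$ from $N_0$ into the sum in (\ref{rep}). The new decomposition would violate (\ref{bang}). So $M<\Lambda$ in a punctured neighborhood of $0$.

If $M>\Lambda$ on $(\alpha_j,\alpha_j+\epsilon)$, we could replace $\alpha_j$ by $\alpha_j+\epsilon$ and set $N_0=0$ on that interval. If $M<\Lambda$ on $(\alpha_j-\epsilon,\alpha_j)$, we could replace $\alpha_j$ by $\alpha_j-\epsilon$ and set $N_0=1$ on that interval. Neither operation changes $N$, and both violate (\ref{bang}). Thus each $\alpha_j$ is an endpoint of a hump, namely the one farther from $0$.

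On each hump $M'$ takes the signs $+,-$. If $s>0$, it does so around $0$ as well. By Step 3 there are at most two humps, and at most one if $s>0$. Let $\eta_i$ and $\theta_i$ be the inner and outer endpoints of the $i$-th hump, and let $n_i-1$ be the number of $\alpha_j$ equal to $\theta_i$. Then
$$
N=\sum_i\big(n_i1_{I(\theta_i)}-1_{I(\eta_i)}\big)\quad\text{almost everywhere},
$$
and (\ref{rep}) becomes (\ref{form}).\done

\subsection{Proof of Lemma \ref{lem2}}

We keep the notation of the preceding proof. We have $\psi'(0)=[p]$ and $E\,\psi(\theta W)-\psi(0)=\theta[p*\ex_\theta]$. Hence
$$
M(\theta)=-[(p*\ex_\theta)'],\qquad\lim_{\theta\to0}M(\theta)=\psi''(0)=-[p']\le\Lambda.
$$
Let $\Pi(D)=\prod_i(1+\theta_iD)(1+\eta_iD)$, so that $p=\Pi(D)q$. Consider the linear space of polynomials $F$ of degree at most three for which
$$
[F(D)q']=-\Lambda F(0).
$$
If $\alpha$ is an endpoint of a hump, then $M(\alpha)=\Lambda$, so this space contains $\Pi(D)/(1+\alpha D)$. The $2r$ endpoints are distinct. These polynomials therefore span all polynomials of degree at most $2r-1$.

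For $r=1$ we get $[q']=-\Lambda$ and $[q'']=0$. Writing $\theta,\eta$ for the endpoints, we then have $[p']=-\Lambda+\theta\eta[q''']$, and so $[q''']\ge0$. If moreover $s>0$, then near $0$
$$
M(\alpha)=-[p']+\alpha[p'']-\alpha^2[p''']+O(\alpha^3),
$$
and $M$ has a local maximum with value $\Lambda$ at $0$. This gives in turn $[q''']=0$, $[q^{(4)}]=0$ and $[q^{(5)}]\ge0$.

For $r=2$ we get $[q']=-\Lambda$ and $[q'']=[q''']=[q^{(4)}]=0$. Then $[p']=-\Lambda+\theta_1\eta_1\theta_2\eta_2[q^{(5)}]$, and so $[q^{(5)}]\ge0$.\done

\subsection{Proof of Lemma \ref{lem3}}

The mean of $g$ is $\mu-c$. Put $\xi=x-\mu+c$, so that $\xi=c-y$ at $u$ and $\xi=c+y$ at $v$. Differentiating the transform of $g$ gives $\xi g=-\sum A_ig_i'$. Hence
\begin{equation}\label{stein}
\xi g^{(j)}+jg^{(j-1)}=-\sum_iA_ig_i^{(j+1)},\qquad0\le j\le3.
\end{equation}
By Lemma \ref{lem2}, $[g']=-\Lambda$ and $[g_i''']=0$. Taking brackets for $j=2$ gives $2yK=2\Lambda$.

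Since $g=g_i+\theta_ig_i'$, at both endpoints $A_ig_i''=K(A_i-\theta_i\rho_i)$. For $r=2$ this is (\ref{beta}). Put $R_2=\theta_1\rho_1+\theta_2\rho_2$. At both endpoints, the cases $j=2,1,0$ of (\ref{stein}) read
$$
2g'=-K(\xi+R),\qquad g=-\xi g'-K(A-R_2),\qquad\xi g=-Ag'+KQ.
$$
Eliminating $g$ and $g'$, we see that $c-y$ and $c+y$ are roots of
$$
\xi^3+R\xi^2-(3A-2R_2)\xi-(AR+2Q).
$$
The third root is $-R-2c$. The product of the three roots gives (\ref{II}). The sum of their pairwise products gives
\begin{equation}\label{base}
y^2=3A-3c^2-2cR-2R_2=3-6\eta_1\eta_2-2cR-2R_2.
\end{equation}
As $R_2=(\theta_1+\theta_2)R-\Omega-3\theta_1\theta_2$, this is (\ref{I}).

Let $s>0$. Then $g_1=g$ and $g_2=q$, and taking brackets for $j=3$ gives $2yg'''(v)=-s^2\theta_2\delta$. Hence $\Omega=\theta_2s^2g'''(v)/K\le0$.

Let $r=2$. The identity for $j=0$ can be written as $xg=\sum n_i\theta_ig_i$. Differentiating three times gives $xg'''+3K=K(\beta_1+\beta_2)$ at both endpoints. This is the first part of (\ref{Gam}). It implies $uv[g''']=2Ky\Gamma$, and $[g''']=\theta_1\theta_2\delta$ by Lemma \ref{lem2}, which gives the second part. Finally,
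$$
cR+R_2=\sum_i\beta_i\theta_i(\theta_i+c)=\sum_i\beta_i\big((\theta_i-\eta_1)(\theta_i-\eta_2)-\eta_1\eta_2\big),
$$
and (\ref{III}) follows from (\ref{base}).\done

\subsection{Proof of Lemma \ref{lem4}}

The function $g$ is a P\'olya frequency density, and $g''$ is continuous and piecewise smooth. If $\phi$ is a normal density, then $\phi''$ changes sign twice, and $\phi'''+\lambda_0\phi''$ changes sign at most three times for any real $\lambda_0$. Convolve with $g$, apply (B), and let the variance of $\phi$ tend to zero. It follows that $g''$ has at most two sign changes and $g'''+\lambda_0g''$ has at most three.

Since $[g']<0$, the function $g''$ is negative somewhere in $(u,v)$. It is positive at $u$ and at $v$. Hence $g''\ge0$ outside $(u,v)$.

Suppose $g'''(v)=-\lambda K$ and let $0<\lambda_0<\lambda$. The function $e^{\lambda_0x}g''(x)$ tends to $0$ at $-\infty$, is positive at $u$, is negative at some later point, and is positive at $v$. So its derivative takes the signs $+,-,+$ to the left of $v$. The derivative is negative at $v$, and therefore it is nonpositive on $[v,\infty)$. Thus $g''(v+x)\le Ke^{-\lambda_0x}$ for $x\ge0$. Now let $\lambda_0\uparrow\lambda$. The assertion at $u$ follows by reflection.\done

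\end{document}
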